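\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Unknown Optimal Values in Minimizing\\ the Sum of Quasi-convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}\quad
The incremental subgradient methods of Hu, Yu and Yang minimize a sum of $m$ quasi-convex functions that have a common minimizer and satisfy a H\"older condition of order $p$. They skip every component that is already at its optimal value, so they must be given all $m$ optimal values. We determine what is lost without this information. Consider randomized methods that request a value and a unit quasi-subgradient at most $q$ times from each component. For bounded components on a bounded set, $p\in(0,1]$, and $m\ge(2q)^C$ with an absolute constant $C$, we prove that the best dimension-free guarantee on the average error has order exactly $(q\sqrt{\ln m})^{-p}$. With the optimal values, one call per component already gives $O(m^{-p/4})$. The lower bound holds even if the optimal value of the sum is known. The upper bound, which concerns oracle calls only, rests on a reweighting lemma for approximate centerpoints. For $\ln m\le q\le m$, we also prove a lower bound of the same order for sum of ratios problems with ordinary subgradients, when the common minimizer assumption may fail by an arbitrarily small amount.

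\section{Introduction}
We study the problem
\begin{equation}\label{eq-P}
\begin{array}{ll}
\min & f(x):=\sum_{i=1}^m f_i(x)\\
\text{s.t.} & x\in X,
\end{array}
\end{equation}
where $X\subseteq\R^n$ is convex and the number $m$ of components is large. For convex components, incremental subgradient methods are a standard tool \cite{NB}, and tight oracle complexity bounds are available \cite{WS}. For a single quasi-convex function that is H\"older continuous of order $p$, the normalized subgradient method has error $O(q^{-p/2})$ after $q$ steps; see \cite{HLS,Kiwiel,Konnov}.

Hu, Yu and Yang \cite{HYY} extended the incremental approach to quasi-convex components with a common minimizer. Their cyclic and randomized methods take a step along a quasi-subgradient of $f_i$ only if
\begin{equation}\label{eq-test}
f_i(x)>f_i^*:=\min_X f_i .
\end{equation}
The reason is that every vector is a quasi-subgradient at a global minimizer, so a component with nothing to gain can undo the work of the others. The test \eqref{eq-test} requires all the numbers $f_1^*,\dots,f_m^*$. These are known in feasibility problems, but in the sum of ratios problem each of them is the value of a separate fractional program.

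Can a better method do without them? The closest negative results that we know are \cite[Example 3.2]{HYY}, where the cyclic method stalls once the test is removed, and an example of Hazan, Levy and Shalev-Shwartz \cite{HLS}, where nearly flat components mislead the stochastic normalized gradient method. Each concerns one algorithm. On the positive side, one can first minimize the components separately, as noted in \cite[Remark 3.1]{HYY}. With $q$ calls per component, this estimates $f_i^*$ to within $O(q^{-p/2})$.

In this paper we answer the question for all randomized methods that call each component at most $q$ times. Under the normalization of section 3, and for $m\ge(2q)^C$, the best dimension-free guarantee on $(f(x)-\min_Xf)/m$ is
\begin{equation}\label{eq-rate}
\Theta\Big(\big(q\sqrt{\ln m}\big)^{-p}\Big),
\end{equation}
with absolute constants. Thus, for accuracy $\epsilon$ and $m$ at least a fixed power of $\epsilon^{-1/p}$, every cyclic or reshuffled method without the optimal values needs $\Omega(\epsilon^{-1/p}/\sqrt{\ln m})$ cycles. With them, a fraction of one cycle in random order suffices. On the other hand, the number of calls needed per component is of order at most the square root of the $\epsilon^{-2/p}$ calls that the subgradient method spends to estimate one $f_i^*$.

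The lower bound in \eqref{eq-rate} uses the freedom of the quasi-subgradient at a minimizer, as does \cite[Example 3.2]{HYY}. For $q<\ln m$, it also lets the choice of quasi-subgradient depend on earlier calls, which the theorems of \cite{HYY} permit. Neither feature is needed in our application to ratios, where $q\ge\ln m$ and the components have a common minimizer up to an arbitrarily small tolerance. The method attaining \eqref{eq-rate} makes its calls to a component consecutively, and we do not claim that it is computationally efficient.

We use the oracle framework of \cite{NY}. The problem resembles learning from untrusted batches and list-decodable learning \cite{CSV,DJKS,QV}, since the replies of a component form a batch that may be worthless. In those works the reliable data are random samples, whereas here the queries are adaptive and even reliable replies are chosen adversarially. Our method splits weights among candidates in the manner of \cite{AL,LW}. Its main new ingredient is a reweighting of an arbitrary measure after which every sizeable subset has a deep approximate centerpoint. Related ideas are dimension-free centerpoints \cite{ABMT}, the exchange of entropy for small covariance \cite{Eldan}, and the volume argument for outlier removal \cite{DV}, which we adapt.

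Section 2 collects notation and standard facts. Section 3 proves the two halves of \eqref{eq-rate}. Section 4 treats the sum of ratios problem.

\section{Notations and preliminary results}
We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball and $P_X$ for the projection onto $X$. The coordinate vectors are $e_j$, and $\mathbf 1_I:=\sum_{j\in I}e_j$. Symmetric matrices are ordered by $\preceq$. If $\nu$ is a finitely supported probability measure and $\nu(T)>0$, then $\nu_T$ denotes $\nu$ conditioned on $T$, and $\Sigma_T$ is the covariance matrix of $\nu_T$.

\begin{definition}
A function $F:\R^n\to\R$ is quasi-convex if its sublevel sets are convex. Its quasi-subdifferential at $x$ is
\[
\partial F(x):=\{g:\ip{g}{y-x}\le0\text{ whenever }F(y)<F(x)\}.
\]
\end{definition}

The following lemma is a form of \cite[Proposition 2.1]{Konnov}.

\begin{lemma}\label{lem-margin}
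Suppose that $|F(y)-F(z)|\le\|y-z\|^p$ for all $y\in\R^n$, and that $F(x)\ge F(z)+\rho^p$ with $\rho>0$. Then $\ip{g}{x-z}\ge\rho$ for every unit vector $g\in\partial F(x)$.
\end{lemma}
\begin{proof}
For $0\le r<\rho$ we have $F(z+rg)<F(x)$, and so $\ip{g}{z+rg-x}\le0$. Let $r\to\rho$.
\end{proof}

We also use two standard tail bounds. A sum of independent Bernoulli variables with total mean $a$ is below $a/2$ with probability at most $e^{-a/8}$ (Chernoff). An average of $N$ independent variables in $[-1,1]$ differs from its mean by more than $r$ with probability at most $2e^{-Nr^2/2}$, and each one-sided deviation has at most half this bound (Hoeffding).

\section{Methods with a limited budget and complexity analysis}
Let $f^*$ be the optimal value of \eqref{eq-P}, and put $\err(x):=(f(x)-f^*)/m$. Fix $p\in(0,1]$ and $\eta\ge0$.

\begin{assumption}\label{A1}
There is $x^*\in X$ with $f_i(x^*)\le f_i^*+\eta$ for all $i$.
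\end{assumption}

\begin{assumption}\label{A2}
The set $X$ is compact and convex, with diameter at most $1$. Each $f_i:\R^n\to\R$ is continuous and quasi-convex, $|f_i|\le1$ on $X$, and $|f_i(y)-f_i(x)|\le\|y-x\|^p$ for all $x\in X$ and $y\in\R^n$.
\end{assumption}

For $\eta=0$ these are the two assumptions of \cite{HYY}, with bounds added to fix the scale. Orders $p>1$ are omitted because they force the components to be constant on $X$.

\begin{definition}
An \emph{oracle} answers a call $(i,x)$, where $x\in X$, with $f_i(x)$ and a unit vector in $\partial f_i(x)$. The choice of this vector may be random and may depend on earlier calls. The oracle is \emph{memoryless} if the vector is a fixed function of $(i,x)$.

A \emph{method with budget $q$} is a randomized procedure that knows $m,X,p,\eta$, makes adaptive calls in any order, and outputs $\hat x\in X$. Whatever replies it receives, it calls each component at most $q$ times.
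\end{definition}

\begin{remark}\label{rem-known}
If the $f_i^*$ are known, the analysis of \cite[section 3.2]{HYY} gives the following benchmark for $m\ge3$. Make $N:=\lceil\sqrt m/3\rceil$ iterations with stepsize $v:=N^{-1/2}$. In each, draw $i$ uniformly, and take a projected step only if $f_i(x_k)>f_i^*+\eta$. By Lemma \ref{lem-margin} and Jensen's inequality,
\[
\E\{\|x_{k+1}-x^*\|^2\mid x_k\}\le\|x_k-x^*\|^2-2v(\err(x_k)-\eta)_+^{1/p}+v^2 .
\]
A uniformly chosen iterate $\hat x$ thus satisfies $\E(\err(\hat x)-\eta)_+^{1/p}\le N^{-1/2}$. An index is repeated with probability at most $1/6$, in which case we stop. By Markov's inequality, budget $1$ gives $\err(\hat x)\le\eta+11m^{-p/4}$ with probability at least $2/3$.
\end{remark}

\subsection{Lower bound}\label{sec-lower}
We hide a sparse minimizer. A reply asserting that some coordinate of the minimizer vanishes is then usually true, even when the coordinate is chosen blindly. Consequently, $q$ such replies reveal nothing.

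Let $m\ge20$ and $1\le q\le m$, and set
\begin{equation}\label{eq-par}
K:=240q,\quad L:=\lceil64\ln m\rceil,\quad n:=KL,\quad
\delta:=\frac1{20K\sqrt L}\ge\frac1{43200\,q\sqrt{\ln m}} .
\end{equation}
Divide the coordinates into $L$ blocks of size $K$. Let $S$ contain one coordinate from each block, chosen uniformly and independently. Put $X:=B(0,1/2)$ and $x^*:=10K\delta\,\mathbf 1_S$, so that $\|x^*\|=1/2$. Define
\[
H(x):=\{j:x_j\ge3\delta\},\qquad I(x):=\{j:x_j<3\delta\}.
\]
A set $I$ of coordinates is \emph{large} if $|I|>n/2$. It is \emph{deficient} if it is large and $|I\cap S|<|I|/(2K)$. A point $x$ is \emph{exceptional} if $I(x)$ is deficient. When $I(x)$ is large, put $g(x):=-\mathbf 1_{I(x)}/\sqrt{|I(x)|}$.

\begin{lemma}\label{lem-geom}
\begin{enumerate}[\rm(i)]
\item A fixed set is deficient with probability at most $m^{-4}$.
\item Let $x$ be nonexceptional. If $I(x)$ is large, then $\ip{g(x)}{x-x^*}\ge\delta$. Otherwise $H(x)\setminus S\ne\emptyset$, and $\ip{e_j}{x-x^*}\ge\delta$ for all $j\in H(x)\setminus S$. In both cases $\|x-x^*\|\ge\delta$.
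\end{enumerate}
\end{lemma}
\begin{proof}
(i) For large $I$, the number $|I\cap S|$ is a sum of independent Bernoulli variables with total mean $|I|/K>L/2$. The Chernoff bound gives $e^{-L/16}\le m^{-4}$.

(ii) If $I=I(x)$ is large, then
\[
\sqrt{|I|}\,\ip{g(x)}{x-x^*}\ge10K\delta|I\cap S|-3\delta|I|\ge2\delta|I| .
\]
Otherwise $|H(x)|\ge n/2>|S|$, and $x_j-x_j^*\ge3\delta$ for $j\in H(x)\setminus S$.
\end{proof}

To construct memoryless oracles, we give each component a \emph{list} of $12q$ uniform coordinates. All entries are independent of each other and of $S$. If $I(x)$ is large, the call $(i,x)$ reads nothing. Otherwise it \emph{reads} list $i$ up to and including its first entry in $H(x)$. If there is no such entry, the call reads the whole list and \emph{overflows}.

\begin{lemma}\label{lem-list}
\begin{enumerate}[\rm(i)]
\item With probability at least $14/15$, at least $m/4$ lists are disjoint from $S$.
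\item Let $q\ge\ln m$. Suppose that a method with budget $q$ receives replies determined by each call and the entries that it reads. Then the probability of an overflow is at most $m^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A list meets $S$ with probability at most $12q/K=1/20$. Apply Markov's inequality.

(ii) Reveal each entry when it is first read. Given the past, it belongs to the current set $H(x)$ with probability at least $1/2$. Assign it the factor $1/2$ if it does, and $3/2$ if it does not. The product of the factors revealed in list $i$ is a nonnegative supermartingale starting at $1$. Each call contributes at most one factor $1/2$. If list $i$ overflows, the product is therefore at least $3^{-q}(3/2)^{12q}\ge e^{3q}\ge m^3$. This has probability at most $m^{-3}$, and we sum over $i$.
\end{proof}

\begin{theorem}\label{thm-lower}
Let $m\ge20$ and $1\le q\le m$, and let $X=B(0,1/2)\subseteq\R^n$ with $n$ as in \eqref{eq-par}. For every method with budget $q$, even one that is given $f^*$, there are an instance satisfying Assumptions \ref{A1} and \ref{A2} with $\eta=0$ and an oracle such that
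\begin{equation}\label{eq-lower}
\err(\hat x)\ge10^{-6}\big(q\sqrt{\ln m}\big)^{-p}\quad\text{with probability at least }3/4 .
\end{equation}
If $q\ge\ln m$, the oracle can be taken memoryless.
\end{theorem}
\begin{proof}
Each component will be one of two functions:
\[
\min\{\|x-x^*\|,\delta\}^p\quad(\text{\emph{informative}}),\qquad\text{or}\qquad\delta^p\quad(\text{\emph{flat}}).
\]
Both assumptions hold with $\eta=0$, and $f^*$ has at most $m+1$ possible values. Any unit vector is a valid reply for a flat component. For an informative component, the reply $(\delta^p,g)$ with $\|g\|=1$ is valid whenever $\ip{g}{x-x^*}\ge\delta$. The vector $(x-x^*)/\|x-x^*\|$, interpreted as $e_1$ at $x^*$, is always valid. We call it, together with the true value, the \emph{default reply}.

If $\hat x$ is nonexceptional and at least $m/4$ components are informative, then $\err(\hat x)\ge\delta^p/4$, which is at least the bound in \eqref{eq-lower}. By averaging, it suffices to show that this happens with probability at least $3/4$ for a random instance.

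\emph{General $q$.} Make each component informative with probability $1/2$, independently of everything else. We first define provisional replies, all with the value $\delta^p$. If $I(x)$ is large, the vector is $g(x)$. Otherwise put $H:=H(x)$ and
\[
\sigma:=|H\cap S|/|H|\le2/K\le1/(4q).
\]
Component $i$ keeps a number $\pi_i$, initially $1/2$, and returns $e_j$, where $j$ is chosen as follows.
\begin{itemize}
\item An informative component chooses $j$ uniformly in $H\setminus S$.
\item A flat component chooses $j$ uniformly in $H\cap S$ with probability $\sigma/(1-\pi_i)$, and uniformly in $H\setminus S$ otherwise.
\end{itemize}
Then $\pi_i$ is replaced by $0$ if $j\in S$, and by $\pi_i/(1-\sigma)$ if $j\notin S$. During $q$ calls we have $\pi_i\le\frac12(1-\frac1{4q})^{-q}\le\frac23$, so the rule is well defined.

We claim that, given $S$, the random seed of the method and all past replies, the types of the components are independent, and component $i$ is informative with probability $\pi_i$. Suppose that this holds before a call of the kind just described. Then $j\in H\cap S$ has conditional probability $(1-\pi_i)\sigma/(1-\pi_i)=\sigma$, so $j$ is uniform on $H$. Bayes' rule gives exactly the stated update, and the claim follows by induction. In particular, the whole provisional run is independent of $S$, for each fixed number supplied to the method as $f^*$.

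Apply Lemma \ref{lem-geom}(i) to the queries and the output, and take a union bound over the $m+1$ numbers that may be supplied. An exceptional point occurs with probability at most
\begin{equation}\label{eq-union}
(m+1)(qm+1)m^{-4}<0.06 .
\end{equation}
The actual oracle gives the default reply at exceptional points and after the $q$th call to a component, and the provisional reply otherwise. It is valid by Lemma \ref{lem-geom}(ii), and the two runs agree until an exceptional point occurs. Finally, fewer than $m/4$ components are informative with probability at most $e^{-m/8}<0.09$. This proves \eqref{eq-lower}.

\emph{The case $q\ge\ln m$.} Make component $i$ informative if and only if its list is disjoint from $S$. The provisional reply has value $\delta^p$. Its vector is $g(x)$ if $I(x)$ is large, and otherwise $e_j$ for the last entry $j$ read. These replies do not involve $S$, so \eqref{eq-union} applies again. The actual oracle gives the default reply at exceptional points and at overflows, and the provisional reply otherwise. It is memoryless, and it is valid by Lemma \ref{lem-geom}(ii). By Lemma \ref{lem-list} and the same union bound over $f^*$, the total probability of the excluded events is at most $0.06+(m+1)m^{-2}+1/15<1/4$.
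\end{proof}

\subsection{Reweighting and approximate centerpoints}
We now prepare the matching upper bound. In this subsection $X$ is any compact convex set of diameter at most $1$, and $\mu$ is a finitely supported probability measure on $X$, whose points are candidates for $x^*$. For a unit vector $g$, we say that the pair $(x,g)$ \emph{hits $h$ at scale $\rho$} if
\[
\ip{g}{x-h}<\rho/2 .
\]
We want $q$ queries to hit most candidates, whatever vectors are returned. A query at the mean guarantees only a mass of order $\rho$. To do better, we first replace $\mu$ by a measure with stable covariance.

\begin{lemma}\label{lem-tilt}
Let $\kappa_j\ge1$ and $\lambda_j>0$ for $j=1,\dots,J$. There is a probability measure
\[
\nu\le\exp\Big(\sum_{j=1}^J\frac1{\kappa_j\lambda_j}\Big)\mu,
\]
with mean $\bar x$, such that the following hold for each pair $(\kappa,\lambda)=(\kappa_j,\lambda_j)$.
\begin{enumerate}[\rm(i)]
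\item If $\kappa=1$, then $\E_\nu\exp\ip{u}{h-\bar x}\le\exp(\lambda\|u\|^2/2)$ for all $u\in\R^n$.
\item Put $M_T:=\lambda\,\mathrm{Id}+\Sigma_T$ and $M:=M_X$. For every $T$ with $\nu(T)>0$ and every $n\times d$ matrix $U$ with orthonormal columns,
\[
\big|\ln\det(U^\top M_TU)-\ln\det(U^\top MU)\big|\le2\kappa\ln\frac1{\nu(T)}+d .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $y\in\R^n$ and $A\succ0$, define
\[
\phi^j_{y,A}(h):=\exp\Big(-\frac1{\kappa_j}\big[\ip{h-y}{A(h-y)}+\tr(\lambda_jA)-n-\ln\det(\lambda_jA)\big]\Big).
\]
Since $t-1-\ln t\ge0$, we have $\phi^j_{y,A}\le1$. For $y\in X$ and $A=\lambda_j^{-1}\mathrm{Id}$, we have $\phi^j_{y,A}\ge e^{-1/(\kappa_j\lambda_j)}$ on $X$. Choose the pairs $(y_j,A_j)$ jointly to maximize
\[
Z:=\int\prod_j\phi^j_{y_j,A_j}\,d\mu .
\]
The maximum is attained: a positive lower bound on $Z$ confines each $A_j$ to a compact set of positive definite matrices, and then bounds $y_j$. Let $\nu$ have density $Z^{-1}\prod_j\phi^j_{y_j,A_j}$ with respect to $\mu$. The stated bound on $\nu$ follows.

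Fix $j$ and drop it from the notation. By maximality,
\begin{equation}\label{eq-opt}
\E_\nu\big[\phi_{y',A'}/\phi_{y,A}\big]\le1\quad\text{for all $y'\in\R^n$ and $A'\succ0$},
\end{equation}
with equality at $(y,A)$. Differentiation at this point gives $y=\bar x$ and $A^{-1}=M$.

(i) Taking $A'=A$ and $y'=y+Mu/2$ in \eqref{eq-opt} gives
$\E_\nu\exp\ip{u}{h-\bar x}\le\exp(\ip{u}{Mu}/4)$.
The second-order terms at $u=0$ show that $\Sigma_X\preceq M/2$. Hence $M\preceq2\lambda\,\mathrm{Id}$, which proves (i).

(ii) We first show that
\begin{equation}\label{eq-det}
\ln\det(\mathrm{Id}+MP)\le\kappa\ln\frac1{\nu(T)}+\tr(PM_T)
\end{equation}
if $P\succeq0$, and also if $-A\prec P\preceq0$. In the first case, let $z$ be the mean of $\nu_T$, and let $y'$ minimize the nonnegative quadratic function
\[
Q(h):=\ip{h-y}{A(h-y)}+\ip{h-z}{P(h-z)} .
\]
In the second case, take $z=y'=y$. In both cases $\ip{h-y'}{(A+P)(h-y')}\le Q(h)$. So \eqref{eq-opt} with $A'=A+P$ yields
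\[
\E_\nu\exp\Big(-\frac1\kappa\big[\ip{h-z}{P(h-z)}+\lambda\tr P-\ln\det(\mathrm{Id}+MP)\big]\Big)\le1 .
\]
Restrict the expectation to $T$ and apply Jensen's inequality. Since $\E_{\nu_T}\ip{h-z}{P(h-z)}\le\tr(P\Sigma_T)$ in both cases, \eqref{eq-det} follows.

Write $V:=U^\top MU$ and $V_T:=U^\top M_TU$. With $P=UV_T^{-1}U^\top$, \eqref{eq-det} gives
\[
\ln\det(V_T^{-1}V)\le\ln\det(\mathrm{Id}+V_T^{-1}V)\le\kappa\ln\frac1{\nu(T)}+d .
\]
Next take $P=-\frac12UV^{-1}U^\top$. The matrix $-2M^{1/2}PM^{1/2}$ is an orthogonal projection of rank $d$. Thus $A+P\succ0$ and $\det(\mathrm{Id}+MP)=2^{-d}$, and \eqref{eq-det} gives
\[
\ln\det(V^{-1}V_T)\le\tr(V^{-1}V_T)-d\le2\kappa\ln\frac1{\nu(T)}+(2\ln2-1)d .
\]
These two estimates prove (ii).
\end{proof}

Property (ii) produces centerpoints whose depth is independent of the dimension. Put $\zeta:=1/(12e^3)$.

\begin{lemma}\label{lem-center}
Let $\kappa,t$ be positive integers and let $\rho>0$. Suppose that $\nu$ satisfies Lemma \ref{lem-tilt}(ii) with $\lambda=\kappa\rho^2$, and that $\nu(T)\ge e^{-t}$. Then there is $x\in X$ such that, for every unit vector $g$, the pair $(x,g)$ hits at scale $\rho$ a set of $\nu_T$-mass at least $\beta:=\zeta^2/(28\kappa t)$.
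\end{lemma}
\begin{proof}
Suppose not, and put $s:=7\kappa t$. We construct sets $T=T_0\supseteq\dots\supseteq T_s$ with $\nu_T(T_l)\ge1-l/(2s)$.

Given $T_l$ with $l<s$, let $x$ be the mean of $\nu_{T_l}$. There is a unit vector $g_l$ such that $(x,g_l)$ hits $\nu_T$-mass less than $\beta$. Under $\nu_{T_l}$, the variable $Y:=\ip{g_l}{h-x}$ has mean zero and exceeds $-\rho/2$ with probability less than $2\beta$. With $v:=\E Y^2$, the Cauchy--Schwarz inequality gives
\[
\rho/4\le\E Y_-=\E Y_+\le\sqrt{2\beta v}.
\]
In particular, $v\ge\rho^2/(32\beta)\ge\lambda/\zeta$. Let $\tau:=\zeta\sqrt{v/(2\beta)}$ and $T_{l+1}:=\{h\in T_l:|Y|\le\tau\}$. The mass removed is at most $v/\tau^2=1/(2s)$, as required. Moreover,
\begin{equation}\label{eq-trim}
\E\big[Y^2;\,|Y|\le\tau\big]\le\tau\,\E|Y|\le2\zeta v .
\end{equation}

Consider the matrices $W_l:=\lambda\,\mathrm{Id}+\nu_T(T_l)\Sigma_{T_l}$. They satisfy
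\[
\ip{u}{W_lu}=\lambda\|u\|^2+\min_{c\in\R}\int_{T_l}(\ip uh-c)^2\,d\nu_T ,
\]
so $W_{l+1}\preceq W_l$. By \eqref{eq-trim},
\[
\ip{g_l}{W_{l+1}g_l}\le\lambda+2\zeta v\le3\zeta v\le6\zeta\ip{g_l}{W_lg_l}.
\]
Let the columns of $U$ be an orthonormal basis of the span of $g_0,\dots,g_{s-1}$, which has dimension $d\le s$. The eigenvalues of $U^\top W_{l+1}U$ relative to $U^\top W_lU$ are at most $1$, and one of them is at most $6\zeta$. Since $W_0=M_T$ and $M_{T_s}\preceq2W_s$, we obtain
\[
\ln\det(U^\top M_{T_s}U)-\ln\det(U^\top M_TU)\le s\ln(12\zeta)=-3s .
\]
But $\nu(T)\ge e^{-t}$ and $\nu(T_s)\ge e^{-2t}$, so Lemma \ref{lem-tilt}(ii) bounds the left side from below by $-6\kappa t-2s$. This gives $s\le6\kappa t$, a contradiction.
\end{proof}

A \emph{query rule} chooses points of $X$ one at a time, and receives an arbitrary unit vector after each choice. It \emph{misses} $h$ at scale $\rho$ if none of the resulting pairs hits $h$ at that scale.

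\begin{lemma}\label{lem-rule}
There is an absolute constant $C_1\ge1$ with the following property. For all $\mu$, all integers $q,J\ge1$ and all $\delta>0$, there is a probability measure $\nu\le\exp(C_1/(q\delta)^2)\,\mu$ such that, for each $j=1,\dots,J$, some query rule starts at the mean of $\nu$, makes at most $q$ queries, and always misses $\nu$-mass at most $e^{-3j}$ at scale $2^j\delta$.
\end{lemma}
\begin{proof}
Put $C_0:=30/\zeta^2$. For a given $j$, write $t:=3j$ and $\rho:=2^j\delta$, and choose
\[
\begin{array}{lll}
\kappa_j:=1, & \lambda_j:=\rho^2/(8t), & \text{if }q<C_0t^2,\\[2pt]
\kappa_j:=\lfloor q/(C_0t^2)\rfloor, & \lambda_j:=\kappa_j\rho^2, & \text{otherwise.}
\end{array}
\]
In both cases $1/(\kappa_j\lambda_j)\le8C_0^2t^5/(q\rho)^2$. Lemma \ref{lem-tilt} provides $\nu$ with $C_1:=8C_0^2\sum_{j\ge1}(3j)^54^{-j}$.

In the first case, query only the mean. By Lemma \ref{lem-tilt}(i) and Markov's inequality, the missed mass is at most $\exp(-\rho^2/(8\lambda_j))=e^{-t}$.

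In the second case, query the mean first. Then, as long as the set $T$ of points not yet hit has $\nu(T)>e^{-t}$, query the point given by Lemma \ref{lem-center}. Each such query multiplies $\nu(T)$ by at most $1-\beta$. The number of queries is at most $1+\lceil t/\beta\rceil\le C_0\kappa_jt^2\le q$.
\end{proof}

\subsection{A method attaining the lower bound}
In this subsection we use the parameters
\begin{equation}\label{eq-par2}
\delta:=\frac{\sqrt{20C_1}}{q\sqrt{\ln m}},\qquad J:=\lceil\log_2(1/\delta)\rceil,\qquad N:=\lceil m^{1/8}\rceil,\qquad\alpha_j:=2^{-j}j^{-2}.
\end{equation}
The density bound in Lemma \ref{lem-rule} is then $m^{1/20}$. The method keeps finitely many weighted candidates. It moves a candidate when one reply against it is certified by a decrease in value, or when so many components object to it that some objection should be sound.

\begin{algorithm}\label{alg}
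Start with one point of $X$, of weight $1$. For $k=1,\dots,N$, perform the following round.
\begin{enumerate}[1.]
\item Normalize the weights to obtain $\mu$. Take $\nu$ from Lemma \ref{lem-rule}, and let $x_k$ be its mean.
\item For each level $j=1,\dots,J$, run $N$ \emph{sessions}. A session draws an index $i$ uniformly and independently, and applies the $j$th query rule to the oracle of $f_i$. It has a \emph{drop} if it observes a value below $f_i(x_k)-2\delta^p$.
\item If some session has a drop, choose one, and mark the candidates that its first pair hits at scale $\delta$. Otherwise, mark $h$ if, for every $j$, fewer than $\alpha_jN/2$ sessions of level $j$ miss $h$ at scale $2^j\delta$.
\item Replace each marked candidate $h$, of weight $w$, by the points $P_X(h-\delta g/2)$, one for each vector $g$ returned in this round. Give each of them weight $w/(2qJN)$.
\item Let $F_k$ be the average of the values $f_i(x_k)$ in the $N$ sessions of level $1$.
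\end{enumerate}
Output an $x_k$ with the least $F_k$. If an index is ever drawn twice, stop before calling it again and output any point of $X$.
\end{algorithm}

\begin{theorem}\label{thm-upper}
There is an absolute constant $C$ such that the following holds in every dimension. Let $q\ge1$ and $m\ge(2q)^C$, and suppose that Assumptions \ref{A1} and \ref{A2} hold with $\eta\le(q\sqrt{\ln m})^{-p}$. Then Algorithm \ref{alg} has budget $q$ and, for every oracle,
\[
\err(\hat x)\le C\big(q\sqrt{\ln m}\big)^{-p}\quad\text{with probability at least }2/3 .
\]
\end{theorem}
\begin{proof}
The budget is respected by construction. By taking $C$ large, we ensure that $m$ exceeds any required absolute constant and that
\[
\delta\le1/2,\qquad q\le m^{1/100},\qquad J\le1/\delta\le m^{1/100}.
\]
Then $\alpha_j\ge\delta^3/2$ for $j\le J$. Also $\eta\le\delta^p$. An index is repeated with probability at most $(JN^2)^2/m\le1/9$. We may therefore analyze the algorithm without the stopping rule, and add $1/9$ to the failure probability.

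We first show that the total weight decreases. Suppose that there is a drop, and let $a$ be the marked $\nu$-mass. For the vector $g$ used in marking, $\ip{g}{x_k-h}$ has mean zero and is at least $-1$. Hence $(1-a)\delta/2\le a$, and so $a\ge\delta/3$. If there is no drop, Lemma \ref{lem-rule} and Markov's inequality bound the unmarked $\nu$-mass by $\sum_j2e^{-3j}/\alpha_j<1/2$. In either case the marked $\mu$-mass is at least $\delta m^{-1/20}/3$. Step 4 discards at least half of it. Thus the final total weight is at most
\begin{equation}\label{eq-weight}
\exp\big(-N\delta m^{-1/20}/6\big).
\end{equation}

Next, suppose that $\err(x_k)>9\delta^p$. Then, for some $j\le J$, a fraction at least $\alpha_j$ of the components satisfy
\begin{equation}\label{eq-level}
f_i(x_k)-f_i(x^*)\ge2^{j+1}\delta^p .
\end{equation}
Indeed, these differences are at most $1\le2^J\delta^p$, and $f(x^*)\le f^*+m\eta$. If there were no such $j$, integration of their tail distribution would give
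\[
\err(x_k)\le\eta+4\delta^p+\sum_{j=1}^J\alpha_j2^{j+1}\delta^p\le(5+\pi^2/3)\delta^p<9\delta^p .
\]
Fix the least such $j$. Call the round \emph{unlucky} if fewer than $\alpha_jN/2$ sessions of level $j$ draw a component satisfying \eqref{eq-level}. By the Chernoff bound, applied conditionally on the past, some round is unlucky with probability at most $N\exp(-\delta^3N/16)\le1/9$.

We claim that, if $\err(x_k)>9\delta^p$ and the round is not unlucky, then for each marked $h$ some vector $g$ returned in the round satisfies
\begin{equation}\label{eq-sound}
\ip{g}{h-x^*}\ge\delta/2 .
\end{equation}
If the session chosen in step 3 has a drop, its component satisfies $f_i(x_k)>f_i^*+2\delta^p\ge f_i(x^*)+\delta^p$. Its first vector has $\ip{g}{x_k-x^*}\ge\delta$ by Lemma \ref{lem-margin}. Subtracting $\ip{g}{x_k-h}<\delta/2$ gives \eqref{eq-sound}.

If there is no drop, then at least one session of level $j$ satisfies \eqref{eq-level} and does not miss $h$. At every point $x$ queried in this session,
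\[
f_i(x)-f_i(x^*)\ge(2^{j+1}-2)\delta^p\ge(2^j\delta)^p .
\]
Hence all its pairs satisfy $\ip{g}{x-x^*}\ge2^j\delta$. One of them hits $h$ at scale $2^j\delta$, and \eqref{eq-sound} follows again.

Now suppose that no round is unlucky and that $\err(x_k)>9\delta^p$ for all $k$. Follow the initial candidate, and whenever it is marked, pass to a replacement given by \eqref{eq-sound}. Since
\[
\|P_X(h-\delta g/2)-x^*\|^2\le\|h-x^*\|^2-\delta^2/4,
\]
this happens at most $4/\delta^2$ times. Some final candidate therefore has weight at least $(2qJN)^{-4/\delta^2}$. Comparison with \eqref{eq-weight} gives
\[
m^{1/8}\le N\le24\,\delta^{-3}m^{1/20}\ln(2qJN)\le24\,m^{0.08}\ln m,
\]
which is false for large $m$. So, if no round is unlucky, some $x_k$ has $\err(x_k)\le9\delta^p$.

Finally, Hoeffding's inequality shows that $|F_k-f(x_k)/m|\le\delta\le\delta^p$ for all $k$, except with probability at most $2N\exp(-N\delta^2/2)\le1/9$. Altogether $\err(\hat x)\le11\delta^p$ with probability at least $2/3$. By \eqref{eq-par2}, this proves the theorem.
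\end{proof}

Theorems \ref{thm-lower} and \ref{thm-upper} establish \eqref{eq-rate}. They also determine the budget needed for a prescribed accuracy.

\begin{corollary}
There is an absolute constant $C'$ such that the following holds for $\epsilon\in(0,1/2]$ and $m\ge\epsilon^{-C'/p}$. Under Assumptions \ref{A1} and \ref{A2} with $\eta=0$, the least budget that guarantees $\err(\hat x)\le\epsilon$ with probability at least $2/3$, in every dimension and for every oracle, is
\[
\Theta\big(1+\epsilon^{-1/p}/\sqrt{\ln m}\big),
\]
with constants depending only on $p$.
\end{corollary}
\begin{proof}
For large $C'$, Theorem \ref{thm-upper} applies with $q=\lceil(C/\epsilon)^{1/p}/\sqrt{\ln m}\rceil$, and this $q$ is at most $m$. Theorem \ref{thm-lower} then applies to the least budget and gives the lower bound.
\end{proof}

\section{Application to sum of ratios problems}
The application that motivates \cite{HYY} is the sum of ratios problem \cite{SS}:
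\begin{equation}\label{eq-SOR}
\max_{x\in X}\ \sum_{i=1}^mR_i(x),\qquad R_i:=a_i/c_i,
\end{equation}
with nonnegative concave numerators $a_i$ and positive convex denominators $c_i$. It is problem \eqref{eq-P} with $f_i=-R_i$. We take all numerators equal to one known positive constant, and let a call return $c_i(x)$ and a subgradient of $c_i$ in the sense of convex analysis. Such a reply determines a reply in the sense of section 3: normalize the subgradient, or use any unit vector if it is zero.

If $\eta=0$, every such subgradient satisfies $\ip{g}{x-x^*}\ge0$, so the method of Remark \ref{rem-known} works by stepping along every nonzero subgradient, after normalization, without the optimal values. The next theorem shows that this advantage disappears for every $\eta>0$.

\begin{theorem}\label{thm-SOR}
Let $m\ge20$, $\ln m\le q\le m$ and $\eta>0$, and let $X$ be as in Theorem \ref{thm-lower}. Consider any method with budget $q$ that receives values and subgradients of the denominators. There is an instance of \eqref{eq-SOR} with a known common constant numerator, satisfying Assumptions \ref{A1} and \ref{A2}, and a memoryless choice of subgradients for which \eqref{eq-lower} holds.
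\end{theorem}
\begin{proof}
We use $\delta$, $S$, $x^*$ and the lists of section \ref{sec-lower}. Let $j(i,r)$ be entry $r$ of list $i$. Consider the affine functions
\[
\ell_I(x):=4\delta-\frac1{|I|}\sum_{j\in I}x_j\quad(I\text{ large}),\qquad
\ell_{i,r}(x):=\delta^r\big(x_{j(i,r)}-2\delta\big)\quad(1\le r\le12q).
\]
Their gradients are nonzero and have norm at most $1$. For each $i$, order them with the $\ell_I$ first, in a fixed order, followed by $\ell_{i,1},\ell_{i,2},\dots$. Let $G_i$ be their maximum, and let $G_i^S$ be the maximum after the $\ell_I$ with deficient $I$ are deleted.

On $X$ we have $\ell_{i,r}<\delta^r$. If $I(x)$ is large, then $\ell_{I(x)}(x)>\delta$, which exceeds every $\ell_{i,r}(x)$. If $j(i,r)\in H(x)$, then $\ell_{i,r}(x)\ge\delta^{r+1}$, which exceeds all later pieces. Hence $G_i(x)$ and its first active piece are determined by the call and the entries that it reads. Unless the call overflows,
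\begin{equation}\label{eq-G}
G_i(x)\ge\gamma:=\delta^{12q+1}.
\end{equation}
Call component $i$ informative if its list is disjoint from $S$. For such a component,
\begin{equation}\label{eq-ball}
G_i^S\le0\quad\text{on }B(x^*,\delta),
\end{equation}
because $x^*_{j(i,r)}=0$ for all $r$, and $\ell_I(x^*)\le-\delta$ for every large $I$ that is not deficient.

For a large parameter $\Gamma\ge8$, let $\psi(t):=\frac12\big(t+\sqrt{t^2+4/\Gamma}\big)$. This function is positive, increasing, convex and $1$-Lipschitz. It satisfies $t_+\le\psi(t)\le t_++1$ and $\psi(t)\psi(-t)=1/\Gamma$. Take all numerators equal to $a:=\delta^p/2$, and set
\[
c_i(x):=\begin{cases}
\max\big\{\Gamma\psi(2\|x-x^*\|/\delta-1),\ \Gamma^{3/2}G_i^S(x)\big\}, & i\text{ informative},\\[2pt]
\Gamma^{3/2}\max\{G_i(x),\gamma/2\}, & \text{otherwise}.
\end{cases}
\]
These denominators are positive and convex on $\R^n$.

We check the assumptions. Let $i$ be informative. The reciprocal of the first term of $c_i$ is $\psi(1-2\|x-x^*\|/\delta)$, which is at most $2$ and is $(2/\delta)$-Lipschitz. Wherever the second term is active, \eqref{eq-ball} gives $\|x-x^*\|>\delta$, and so $c_i(x)\ge\Gamma$. At almost every such point the gradient of $1/c_i$ has norm at most $\Gamma^{3/2}/\Gamma^2\le1$. Thus the locally Lipschitz function $1/c_i$ is $(2/\delta)$-Lipschitz on $\R^n$, and
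\[
|R_i(x)-R_i(y)|\le\delta^p\min\{1,\|x-y\|/\delta\}\le\|x-y\|^p .
\]
Moreover, $x^*$ maximizes $R_i$, and $a\le R_i(x^*)=a\psi(1)\le1$. For the other components, both the supremum and the Lipschitz constant of $R_i$ are $O(\Gamma^{-3/2})$. For large $\Gamma$ they obey the same H\"older bound, and $0<R_i\le\min\{\eta,a/\Gamma\}$. Hence both assumptions hold. We also take $\Gamma$ so large that $\Gamma^{1/2}\gamma>2/\delta+1$. All these choices are independent of $S$ and of the lists.

The actual oracle returns the gradient of the first active affine piece of $c_i$, placing the constant piece last. If no affine piece is active, it returns any fixed subgradient. Compare it with provisional replies, which consist of the value and the gradient of the first active piece of $\Gamma^{3/2}G_i$. By \eqref{eq-G} and the choice of $\Gamma$, the two agree unless the call overflows or this piece comes from a deficient set $I$.

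The provisional run is independent of $S$. Each call selects at most one set $I$, and the output determines one more set, $I(\hat x)$. By Lemmas \ref{lem-geom} and \ref{lem-list}, with probability at least
\[
1-(qm+1)m^{-4}-m^{-2}-1/15>3/4,
\]
the two runs agree, $\|\hat x-x^*\|\ge\delta$, and at least $m/4$ components are informative. On this event $R_i(\hat x)\le a/\Gamma$ for all $i$, and so
\[
\err(\hat x)\ge a/4-a/\Gamma\ge\delta^p/16 .
\]
By \eqref{eq-par}, this is at least the bound in \eqref{eq-lower}. Averaging over $S$ and the lists completes the proof.
\end{proof}

\begin{remark}
Theorem \ref{thm-upper} applies to these ratio problems. Their optimal error therefore has the order \eqref{eq-rate} whenever $(2q)^C\le m\le e^q$ and $0<\eta\le(q\sqrt{\ln m})^{-p}$. If the individual maximal ratios are supplied, Remark \ref{rem-known} gives error $\eta+11m^{-p/4}$ with at most one call per ratio.
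\end{remark}

\end{document}
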